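\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bmm}{\mathbf{m}}

\begin{document}

\title{Affine patches for multivariate quasi-copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a partially specified quasi-copula can be completed by an affine
rule, that is, by a rule that respects mixtures of the data. For prescribed
margins such a rule exists if and only if no two of the maximal margins share
more than one variable. For the boundary values of arbitrary increasing and
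1-Lipschitz functions on a rectangle of dimension $n\geqslant2$ there is none.
On a cube we find the exact loss: the slopes of the best affine patch leave
the interval $[0,1]$ by $(n-1)/(2n)$. On every rectangle a loss of $1/2$
suffices. Finally, the restrictions of increasing and 1-Lipschitz functions to
a closed set have an affine extension rule without loss precisely when the set
is closed under the coordinatewise median.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A copula is a multivariate distribution function with uniform margins. When a
copula is known only in part, the pointwise bounds on the remaining
possibilities are quasi-copulas. These keep the boundary conditions, the
monotonicity and the Lipschitz property of copulas, but may give negative
volume to a rectangle. We refer to \cite{Nels} for background and to
\cite{LuPa} for bounds of this kind and their use in finance. One is thus led
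to the problem of completing a quasi-copula that is given on a part of its
domain.

In two dimensions this problem was treated in \cite{QuSe,KKOS}, and in all
dimensions by Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c}
\cite{KKMO}. The latter authors construct an $n$-variate quasi-copula from its
$(n-1)$-variate margins, fill a rectangle from its boundary, and extend a
sub-quasi-copula from a product of closed sets. They also show that the
bivariate patch, which consists of an additive part and a rescaled
quasi-copula, can fail in dimension three. Their solutions are instead built
from minima and maxima.

Minima and maxima do not respect mixtures. If two assessments of the data are
averaged and then completed, the result need not be the average of the two
completions. On a product of closed sets one can avoid this by multilinear
interpolation. Can it be avoided in the other two problems of \cite{KKMO}? If
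not, by how much must an affine rule violate the defining inequalities of a
quasi-copula? We have not found these questions in the literature on
quasi-copulas.

The closest results come from other fields. Consistent margins can be united
by a linear formula if the result is only required to be a signed measure
\cite[Theorem~3.5]{GKZ}. Dahmen, DeVore and Micchelli \cite{DDM} proved that
no linear map produces monotone extensions of all monotone boundary data, so a
loss in the patch problem is to be expected. A change of variables turns that
problem into one of linear extension of Lipschitz functions in $\ell_1^n$. There
the general theorem of Lee and Naor \cite{LeNa} gives operators of norm $O(n)$;
see also \cite{AmPu}, and \cite{Bass} for the connection with projection
constants. Multilinear interpolation has norm one \cite[Lemma~3.2]{LaPe} (cf.\
\cite{AlMe}).

We first prove that margins can be joined affinely into a quasi-copula exactly
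when any two maximal ones have at most one variable in common. In particular,
the problem with $(n-1)$-variate margins has an affine solution if and only if
$n\leqslant3$. We then allow all the boundary data of \cite{KKMO} and find an
optimal affine patch on a cube in every dimension. In Lipschitz terms, the
least norm of a linear extension operator from the boundary of a cube in
$\ell_1^n$ to the cube is exactly $2-1/n$, and for any rectangle it is at most
$2$ (Section~\ref{sec:patch}). Finally, for general increasing and 1-Lipschitz
data, we show that the closed sets on which nothing is lost are those closed
under the median (Section~\ref{sec:ext}). This is a linear counterpart of
Bandelt's theorem that the retracts of hypercubes are the median graphs
\cite{Band}.

\section{Affine patches}\label{sec:patch}

Throughout, $n\geqslant2$, $[n]=\{1,\ldots,n\}$, $\II=[0,1]$, and
$R=\prod_{k=1}^n[a_k,b_k]$ is a rectangle in $\mathbb{R}^n$ with $a_k<b_k$. It
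is a \emph{cube} if its sides are equal. We write $t^+=\max\{t,0\}$,
$\|\bx\|=\sum_k|x_k|$ and $\sigma(\bx)=\sum_kx_k$. The word increasing is meant
in the weak sense. A map on a convex set is \emph{affine} if it preserves
finite convex combinations; no continuity is assumed.

Call a function on $R$ \emph{admissible} if it is increasing and 1-Lipschitz in
each variable. A \emph{quasi-copula} is an admissible function on $\II^n$ that
is grounded and has neutral element $1$. Equivalently, it is an admissible
function lying between $W(\bx)=(\sigma(\bx)-n+1)^+$ and $M(\bx)=\min_kx_k$. As
in \cite{KKMO}, we treat margins first and general boundary values second.

\bigskip
\begin{center}\textsc{Step I}\end{center}
\medskip

Let $\cA$ be a family of subsets of $[n]$ whose union is $[n]$ and none of
which contains another. For each $A\in\cA$ let $C_A$ be a quasi-copula in the
variables $x_i$, $i\in A$ (the identity function if $|A|=1$). The family $(C_A)$
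is \emph{consistent} if $C_A$ and $C_B$ have the same margin on $A\cap B$ for
all $A,B\in\cA$. The consistent families form a convex set. Write $W_A$ and
$M_A$ for the functions $W$ and $M$ in the variables of $A$, and put
\[
  h_A=M_A-W_A,\qquad r_A=\sum_{i\notin A}(1-x_i).
\]

\begin{theorem}\label{th:margins}
The following are equivalent.
\begin{enumerate}[(a)]
\item There is an affine map that assigns to every consistent family
$(C_A)_{A\in\cA}$ an $n$-variate quasi-copula with these margins.
\item $|A\cap B|\leqslant1$ for all distinct $A,B\in\cA$.
\end{enumerate}
In this case one such map is
\begin{equation}\label{eq:glue}
  Q=\min_{B\in\cA}W_B+\sum_{A\in\cA}\Bigl(1-\frac{r_A}{h_A}\Bigr)^+(C_A-W_A),
\end{equation}
where a summand is taken to be zero wherever $h_A=0$.
\end{theorem}

\begin{proof}
Assume \emph{(b)}. Formula \eqref{eq:glue} is affine in the data. Its summand
with index $A$ lies between $0$ and $(h_A-r_A)^+$, so it is continuous and
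vanishes outside $\Omega_A=\{r_A<h_A\}$. For $B\ne A$ at most one index of $B$
belongs to $A$, whence
\begin{equation}\label{eq:key}
  W_B\geqslant1-\sum_{i\in B}(1-x_i)\geqslant M_A-r_A.
\end{equation}
Thus $W_B>W_A$ on $\Omega_A$ for all $B\neq A$. It follows that the sets
$\Omega_A$ are pairwise disjoint and that on $\Omega_A$
\[
  Q=C_A-\theta r_A,\qquad\text{where}\quad\theta=\frac{C_A-W_A}{h_A}\in[0,1].
\]
This function is locally Lipschitz on $\Omega_A$. For $i\notin A$ we have
$\partial_iQ=\theta$. For $i\in A$ put $\kappa=r_A/h_A\in[0,1)$. Almost
everywhere on each line in direction $i$ within $\Omega_A$,
\[
  \partial_iQ=(1-\kappa)\,\partial_iC_A+\kappa(1-\theta)\,\partial_iW_A
  +\kappa\theta\,\partial_iM_A\in[0,1].
\]
Outside the sets $\Omega_A$ we have $Q=\min_BW_B$. These sets cut each line into
finitely many intervals and $Q$ is continuous, so $Q$ is admissible.

If $x_i=0$, choose $A\ni i$. Then $W_A=h_A=0$, so $\bx$ lies in none of the sets
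$\Omega_B$ and $Q(\bx)=0$. If $r_A=0$, then \eqref{eq:key} gives
$\min_BW_B=W_A$ and $\bx\notin\Omega_B$ for $B\ne A$. Hence $Q=C_A$ at $\bx$;
this includes the case $h_A=0$, in which $C_A=W_A$. So $Q$ is a quasi-copula
with the required margins.

Now assume \emph{(a)}, and suppose that distinct $A,B\in\cA$ both contain $1$
and $2$. Call a set \emph{covered} if it lies in a member of $\cA$. The set
$A\cup B$ is not covered. Choose $N$ minimal among the uncovered sets with
$\{1,2\}\subseteq N\subseteq A\cup B$, and relabel so that $N=[m]$. Then
$m\geqslant4$, and $N\setminus\{j\}$ is covered for $3\leqslant j\leqslant m$.
Fix $0<\eta<1/(9m)$ and define $\by$ by $y_1=y_2=1/3$, $y_j=1-\eta$ for
$3\leqslant j\leqslant m$, and $y_j=1$ for $j>m$.

Let $\mathcal{P}$ be the set of probability distributions $\pi$ of
$z\in\{0,1\}^m$ with $\pi\{z_i=0\}=y_i$ for all $i\in[m]$. Given $\pi$, draw
$z$ from it and then draw independent uniform variables $X_i$: on $[0,y_i]$ if
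$z_i=0$, on $[y_i,1]$ if $z_i=1$, and on $\II$ if $i>m$. Their joint
distribution function is a copula that depends affinely on $\pi$. Apply the map
in \emph{(a)} to its margins, and let $L(\pi)$ be the value of the result at
$\by$. Denote the unit vectors by $\mathbf{e}_j$. Raising $y_j$ to $1$, and
then raising all of $y_3,\ldots,y_m$ to $1$, gives respectively
\begin{equation}\label{eq:L}
  0\leqslant L(\pi)\leqslant\pi(\mathbf{0})+\pi(\mathbf{e}_j)\quad(j=3,4),
  \qquad L(\pi)\geqslant\pi\{z_1=z_2=0\}-(m-2)\eta.
\end{equation}
In particular $L(\pi^0)>0$ for the product distribution $\pi^0\in\mathcal{P}$.

Let $V$ be the space of signed measures on $\{0,1\}^m$ with vanishing
univariate margins. Since $L$ is affine and $\pi^0$ is strictly positive, there
is a linear functional $\ell$ on $V$ with $L(\pi)-L(\pi')=\ell(\pi-\pi')$. We
claim that $\ell=0$.

For $j=3,4$ define $\pi^j\in\mathcal{P}$ as follows. The variables
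$z_3,\ldots,z_m$ are independent. If all of them except possibly $z_j$ vanish,
then $(z_1,z_2)$ is uniform on $\{(0,1),(1,0),(1,1)\}$. Otherwise $z_1$ and
$z_2$ are independent, each vanishing with probability $1/3$. The only zeros of
$\pi^j$ are $\mathbf{0}$ and $\mathbf{e}_j$. Applying \eqref{eq:L} to small
perturbations of $\pi^j$, we see that $\ell$ vanishes on
\[
  V_j=\{v\in V:v(\mathbf{0})=v(\mathbf{e}_j)=0\}.
\]
Next, $\chi(z)=(-1)^{z_1+\cdots+z_m}$ sums to zero over each coordinate. Every
member of $\cA$ omits an index of $N$, so adding a small multiple of $\chi$ to
$\pi^0$ does not change the data. Hence $\ell(\chi)=0$. Finally, let
$v^*(z)=(-1)^{z_1+z_2}$ if $(z_3,\ldots,z_m)=(1,0,\ldots,0)$, and $v^*(z)=0$
otherwise. Then $v^*\in V_4$ and $v^*(\mathbf{e}_3)=1$. Any element of $V$ is
brought into $V_3$ by subtracting multiples of $\chi$ and $v^*$, which proves
the claim. So $L(\pi^0)=L(\pi^3)=0$, a contradiction.
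\end{proof}

The second half of the proof uses only margins of copulas. Restricting the data
to these would therefore not help.

\begin{example}\label{ex:three}
Let $\cA$ consist of all subsets of size $n-1$, as in
\cite[Proposition~1]{KKMO}. Two of them share $n-2$ elements, so an affine
solution exists if and only if $n\leqslant3$. For $n=3$ it is obtained by adding
to $\min\{W(x,y),W(x,z),W(y,z)\}$ the term
\[
  \Bigl(1-\frac{1-z}{\min\{x,y,1-x,1-y\}}\Bigr)^+\bigl(C_{12}(x,y)-W(x,y)\bigr)
\]
and its two analogues. By contrast, the two margins $C_{123}$ and $C_{124}$
cannot be joined affinely.
\end{example}

\bigskip
\begin{center}\textsc{Step II}\end{center}
\medskip

For a nonempty closed set $S\subseteq R$ let $\cL(S)$ be the set of restrictions
to $S$ of admissible functions on $R$. By \cite[Proposition~5]{KKMO}, a function
$F$ on $\partial R$ belongs to $\cL(\partial R)$ if and only if it satisfies
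Conditions \textbf{PB}(i)--(iii) of that paper, which say the following.

\medskip
\noindent\textbf{Conditions PB.} \emph{On each facet, $F$ is increasing and
1-Lipschitz in each variable. Changing the $k$-th coordinate of a point from
$a_k$ to $b_k$ increases $F$ by an amount in $[0,b_k-a_k]$.}
\medskip

An \emph{affine rule on $S$} is an affine map $E$ that assigns to each
$F\in\cL(S)$ a function $E(F)$ on $R$ extending $F$. Its \emph{overshoot} is the
least $\varepsilon\in[0,\infty]$ such that all difference quotients of all
functions $E(F)$ in the coordinate directions lie in
$[-\varepsilon,1+\varepsilon]$. The rule is \emph{exact} if $\varepsilon=0$,
that is, if every $E(F)$ is admissible.

Let $\cB(S)$ be the set of functions on $S$ that are 1-Lipschitz for the norm
$\|\cdot\|$. Each of them extends to a member of $\cB(R)$ \cite{McSh}, so
$F\mapsto g=2F-\sigma$ is an affine bijection of $\cL(S)$ onto $\cB(S)$. Under
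this substitution, rules with overshoot at most $\varepsilon$ correspond to
affine extension maps $T$ on $\cB(S)$ all of whose values are
$\lambda$-Lipschitz on $R$, where
\begin{equation}\label{eq:lambda}
  \lambda=1+2\varepsilon.
\end{equation}
The least possible $\lambda$ does not change if $S$ and $R$ are translated or
dilated together.

We first check that, on small interior rectangles, the data coming from
quasi-copulas are as general as any.

\begin{lemma}\label{le:local}
Every $\by\in(0,1)^n$ has a neighbourhood with the following property. For every
rectangle $R$ in it and every $\bp\in R$ there are a constant $\gamma$ and an
affine map $F\mapsto Q_F$ from $\cL(R)$ to the quasi-copulas such that
$Q_F=F-F(\bp)+\gamma$ on $R$. If $\bp\in\partial R$, then the values of $Q_F$
outside the interior of $R$ depend only on $F|_{\partial R}$.
\end{lemma}

\begin{proof}
Choose $W(\by)<\gamma<M(\by)$. Let $K$ be the diameter of $R$, let $\bar\bx$ be
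the point of $R$ nearest to $\bx$, and put $g=2(F-F(\bp))-\sigma+\sigma(\bp)$,
so that $|g|\leqslant K$. The function
$\tilde g(\bx)=g(\bar\bx)(1-\|\bx-\bar\bx\|/K)^+$ is 1-Lipschitz in each
variable, since only one of its factors changes at a time. Hence
\[
  Q_F=\max\bigl\{W,\min\{M,\gamma+\tfrac12(\sigma-\sigma(\bp)+\tilde g)\}\bigr\}
\]
is a quasi-copula. If the neighbourhood is small, the truncation by $W$ and $M$
has no effect where $\|\bx-\bar\bx\|\leqslant K$, whatever $F$ is. Elsewhere
$Q_F$ does not depend on $F$.
\end{proof}

For such $R$, take $\bp\in S$, apply to $Q_F$ a rule that is defined only for
quasi-copulas, and add $F(\bp)-\gamma$. This gives an affine rule on $S$ with no
larger overshoot. So on these rectangles all lower bounds below hold already
for quasi-copula data. When $S=\partial R$ they hold even if the rule may use
all the values outside $R$. The bounds will come from the next lemma.

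\begin{lemma}\label{le:test}
Let $T$ be an affine extension map on $\cB(S)$ with $\lambda$-Lipschitz values.
If $g_1,\ldots,g_N\in\cB(S)$ sum to zero, $\bp^1,\ldots,\bp^N\in S$ and
$\bmm\in R$, then
\[
  \sum_jg_j(\bp^j)\leqslant\lambda\sum_j\|\bp^j-\bmm\|.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the left side minus the right side. The Lipschitz condition gives
$\sum_j(Tg_j)(\bmm)\geqslant Z$ and $\sum_j(T(-g_j))(\bmm)\leqslant-Z$. Both sums
equal $N\,(T0)(\bmm)$, so $Z\leqslant0$.
\end{proof}

Our constructions are weighted averages, in the manner of \cite{Shep,LeNa}. A
\emph{wall} $\alpha$ is given by a function $d_\alpha(\bx)=\pm(x_k-\xi)$, where
$k=k(\alpha)\in[n]$ and $\xi\in[a_k,b_k]$. Let $\bx^\alpha$ be the point $\bx$
with its $k$-th coordinate replaced by $\xi$. Given finitely many walls, put
\[
  U=\{\bx\in R:d_\alpha(\bx)>0\text{ for all }\alpha\}.
\]
By \emph{weights} we mean locally Lipschitz functions $w_\alpha\geqslant0$ on $U$
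with sum $1$ such that $\sum_\alpha w_\alpha d_\alpha\to0$ as
$\min_\alpha d_\alpha\to0$. They define a linear operator by
\begin{equation}\label{eq:T}
  Tg(\bx)=\sum_\alpha w_\alpha(\bx)g(\bx^\alpha)\ \text{ on }U,\qquad
  Tg=g\ \text{ on }R\setminus U.
\end{equation}
A prime will denote differentiation along a line parallel to an axis, traversed
at unit speed in either sense. We work only at points where all the functions
involved are differentiable along the line, which is almost everywhere.

\begin{lemma}\label{le:average}
Let $\lambda\geqslant1$. Suppose that for each $k$, almost everywhere on each
line in direction $k$ within $U$,
\[
  \Lambda:=\sum_{k(\alpha)\ne k}w_\alpha+\sum_\alpha|w_\alpha'|\,d_\alpha
  \leqslant\lambda.
\]
Then $Tg$ is $\lambda$-Lipschitz for every $g\in\cB(R)$.
\end{lemma}

\begin{proof}
We have $|g(\bx^\alpha)-g(\bx)|\leqslant d_\alpha$ on $U$. Thus
$|Tg-g|\leqslant\sum w_\alpha d_\alpha$ there, and $Tg$ is continuous on $R$.
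Since $\sum w_\alpha'=0$,
\[
  (Tg)'=\sum_\alpha w_\alpha\,\bigl(g(\bx^\alpha)\bigr)'
  +\sum_\alpha w_\alpha'\,\bigl(g(\bx^\alpha)-g(\bx)\bigr)
\]
on $U$. The point $\bx^\alpha$ does not move if $k(\alpha)=k$, so
$|(Tg)'|\leqslant\Lambda$. Each line meets $U$ in an interval, and therefore
$Tg$ is $\lambda$-Lipschitz in each variable.
\end{proof}

For the rest of this section the walls are the $2n$ facets of $R$ and $d_\alpha$
is the distance to the facet $\alpha$. Then $U$ is the interior of $R$, and the
affine rule on $\partial R$ that corresponds to \eqref{eq:T} is
\begin{equation}\label{eq:patch}
  E(F)(\bx)=\sum_\alpha w_\alpha(\bx)
  \Bigl(F(\bx^\alpha)+\frac{\sigma(\bx)-\sigma(\bx^\alpha)}{2}\Bigr),
  \qquad\bx\in U.
\end{equation}
It uses the same $2n$ boundary values as the extremal patches of
\cite[Proposition~5]{KKMO}.

To keep the constants independent of $n$ we give no weight to facets beyond a
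threshold. As in the projection onto a simplex, the threshold is fixed by a
normalization. For positive numbers $e_1,\ldots,e_N$ with $N\geqslant2$ define
$\tau=\tau(e_1,\ldots,e_N)>0$ by
\begin{equation}\label{eq:tau}
  \sum_{j=1}^N\Bigl(\frac{\tau-e_j}{\tau+e_j}\Bigr)^+=1.
\end{equation}
The left side is zero up to $\tau=\min_je_j$ and then increases continuously and
strictly towards $N$. So $\tau$ is well defined and exceeds $\min_je_j$. It is at
most three times the second smallest $e_j$, because at that value two terms are
at least $1/2$. Moreover, $\tau$ is increasing in each $e_j$ and homogeneous of
degree one, and hence locally Lipschitz.

\begin{proposition}\label{pr:rect}
On any rectangle, let $\tau$ be the threshold of the $2n$ distances $d_\alpha$.
Then $w_\alpha=\bigl((\tau-d_\alpha)/(\tau+d_\alpha)\bigr)^+$ are weights with
$\Lambda\leqslant2$.
\end{proposition}

\begin{proof}
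If $d$ is the distance to a nearest facet, the other facets have total weight
$2d/(\tau+d)$. Since $w_\alpha>0$ implies $d_\alpha<\tau$, we get
$\sum w_\alpha d_\alpha\leqslant3d$. So the $w_\alpha$ are weights.

Put $q_\alpha=2\tau/(\tau+d_\alpha)^2$ if $w_\alpha>0$, and $q_\alpha=0$
otherwise. A nonnegative function has derivative zero where it vanishes, so in
both cases
\[
  w_\alpha'=q_\alpha d_\alpha\tau'/\tau-q_\alpha d_\alpha'.
\]
Let $\beta,\gamma$ be the facets orthogonal to the line, with
$d_\beta\leqslant d_\gamma$ at the point considered, and orient the line so that
$d_\beta'=1$ and $d_\gamma'=-1$. Then $q_\beta\geqslant q_\gamma$. The numbers
$q_\alpha d_\alpha\tau'/\tau$ have a common sign and sum to $q_\beta-q_\gamma$,
so they are nonnegative. As $q_\alpha=0$ unless $d_\alpha<\tau$,
\[
  \sum_\alpha|w_\alpha'|d_\alpha
  \leqslant(q_\beta-q_\gamma)\tau+q_\beta d_\beta+q_\gamma d_\gamma
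  \leqslant q_\beta(\tau+d_\beta)\leqslant1+w_\beta.
\]
The first sum in $\Lambda$ is at most $1-w_\beta$.
\end{proof}

On a cube we can do better. Let $R=[-1,1]^n$ and $c=1/(2n-2)$. For $\bx\in U$ put
\[
  s_k=\min\Bigl\{1-|x_k|,\,1-\frac1n\Bigr\},\qquad e_k=\frac{s_k}{1-cs_k},\qquad
  t_k=\min\{e_k,\tau\},
\]
where $\tau=\tau(e_1,\ldots,e_n)$. The two facets $x_k=\pm1$ together receive the
weight $\omega_k$, which they share as $w_k^\pm$:
\begin{equation}\label{eq:cube}
  \omega_k=\frac1n\Bigl(1+\sum_{j=1}^n\frac{t_j-t_k}{t_j+t_k}\Bigr),\qquad
  w_k^\pm=\frac{1\pm\theta_k}{2}\,\omega_k.
\end{equation}
Here $\theta_k=\max\{-1,\min\{1,nx_k\}\}$.

\begin{proposition}\label{pr:cube}
The functions $w_k^\pm$ are weights with $\Lambda\leqslant2-1/n$.
\end{proposition}

\begin{proof}
(1) \emph{They are weights.} The functions are locally Lipschitz, and
$\sum\omega_k=1$ by antisymmetry. Call $k$ \emph{active} if $e_k<\tau$. Since
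$t_k\leqslant\tau$, equation \eqref{eq:tau} gives
\[
  n\omega_k\geqslant1+\sum_j\frac{t_j-\tau}{t_j+\tau}=0,
\]
with equality if $k$ is inactive. Writing $p_{jk}=t_j/(t_j+t_k)=1-p_{kj}$, we
have
\begin{equation}\label{eq:p}
  1-\omega_1=\frac2n\sum_{k\ne1}p_{1k},\qquad
  \omega_k'=\frac2n\sum_{j\neq k}p_{jk}'.
\end{equation}
The mean distance to the facets $x_k=\pm1$, taken with the shares
$(1\pm\theta_k)/2$, is $D_k=1-\theta_kx_k$. We compare it with
$\Delta_k=t_k/(1-ct_k)$. The largest possible value of $e_k$ is $1/(1+c)$, so
\begin{equation}\label{eq:Delta}
  \Delta_k\leqslant(1+c)t_k\leqslant1.
\end{equation}
For active $k$ we have $\Delta_k=s_k/(1-2cs_k)$. This is at least $s_k=D_k$ when
$|x_k|\geqslant1/n$, and it equals $1\geqslant D_k$ otherwise. Thus
\begin{equation}\label{eq:D}
  D_k\leqslant\Delta_k\quad\text{for active }k.
\end{equation}
Near the boundary let $s_1$, say, be the smallest of the $s_k$. Then
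$t_k\geqslant\tau/3$ for $k\ne1$, so $1-\omega_1\leqslant6e_1/\tau$ by
\eqref{eq:p}. Also $D_k\leqslant2\tau$ for active $k$. Hence
$\sum\omega_kD_k\leqslant s_1+12e_1$, which tends to $0$ with $s_1$.

(2) \emph{The middle of a line.} By symmetry we consider only lines in the first
direction. Where $|x_1|<1/n$, all $\omega_k$ are constant. Moreover $t_1$ is the
largest of the $t_k$, so $\omega_1\leqslant1/n$. Only $w_1^\pm$ vary, each at
speed $n\omega_1/2$, and the distances to their facets sum to $2$. Therefore
\[
  \Lambda=1-\omega_1+n\omega_1\leqslant2-1/n.
\]

(3) \emph{The rest of the line.} Where $|x_1|>1/n$, all $\theta_k$ are locally
constant, and we use $s=s_1=D_1$ as the parameter. Every $t_j$ is increasing in
$s$. If $k\ne1$ is active, then $t_k'=0$, and so $\omega_k'\geqslant0$. If $k$ is
inactive, then $\omega_k=0$, and so $\omega_k'=0$. In particular, if $1$ is
inactive, then $\sum\omega_k'=0$ forces all $\omega_k'$ to vanish, and
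$\Lambda=1$.

Let $1$ be active. From $|\omega_1'|=\sum_{k\ne1}\omega_k'$ and \eqref{eq:D} we
obtain
\[
  \Lambda=1-\omega_1+\sum_k|\omega_k'|D_k
  \leqslant1-\omega_1+\sum_{k\ne1}\omega_k'\,(s+\Delta_k).
\]
Substitute \eqref{eq:p}. A pair $\{j,k\}$ not containing $1$ contributes
$\frac2np_{jk}'(\Delta_k-\Delta_j)$. If both indices are active, then
$p_{jk}'=0$. If neither is, then $\Delta_j=\Delta_k$. If only $k$ is active, then
$p_{jk}'\geqslant0$ and $\Delta_k\leqslant\Delta_j$. So these contributions are
never positive, and
\[
  \Lambda\leqslant\frac2n\sum_{k\ne1}\bigl(p_{1k}+(s+\Delta_k)p_{1k}'\bigr).
\]
Since $t_1=s/(1-cs)$,
\[
  p_{1k}=\frac{s}{s(1-ct_k)+t_k}=(1+c\Delta_k)\frac{s}{s+\Delta_k}.
\]
The quantity $p_{1k}$ is decreasing in $t_k$, and $t_k'\geqslant0$. Hence
$p_{1k}'$ is at most the derivative in $s$ with $t_k$ held fixed, which is
$(1+c\Delta_k)\Delta_k/(s+\Delta_k)^2$. With \eqref{eq:Delta} this yields
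\[
  \Lambda\leqslant\frac2n\sum_{k\ne1}(1+c\Delta_k)
  \leqslant\frac{2(n-1)}{n}(1+c)=2-\frac1n.\qedhere
\]
\end{proof}

It remains to see that no affine rule, of whatever form, improves on this.

\begin{theorem}\label{th:patch}
Let $R$ be a rectangle of dimension $n\geqslant2$.
\begin{enumerate}[(a)]
\item There is an affine rule on $\partial R$ with overshoot at most $1/2$.
\item If $R$ is a cube, the least overshoot of an affine rule on $\partial R$ is
exactly $(n-1)/(2n)$. It is attained by \eqref{eq:patch} with the weights
\eqref{eq:cube}, rescaled to $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Propositions~\ref{pr:rect} and~\ref{pr:cube},
Lemma~\ref{le:average} and \eqref{eq:lambda}. For the lower bound let
$R=[-1,1]^n$. Given $\bx\in\partial R$, form a random set $J$ of facets by
including each facet $\{y_k=\pm1\}$ independently with probability $(\pm x_k)^+$.
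Every facet containing $\bx$ belongs to $J$, so we may define
\[
  \varphi_\alpha(\bx)=2\,\mathbb{E}\,\frac{\mathbf{1}\{\alpha\in J\}}{|J|}.
\]
Adding one element to a nonempty set $J$ changes the fraction by at most $1/2$.
When $\bx$ moves parallel to an axis within a facet, that facet stays in $J$, and
only one inclusion probability changes at a time, at unit speed. So
$\varphi_\alpha$ is 1-Lipschitz in each variable on each facet. Since also
$0\leqslant\varphi_\alpha\leqslant2$, the function $(\varphi_\alpha+\sigma)/2$
satisfies Conditions \textbf{PB}, and $\varphi_\alpha\in\cB(\partial R)$.

We have $\sum_\alpha\varphi_\alpha=2$, so the $2n$ functions
$g_\alpha=\varphi_\alpha-1/n$ sum to zero. At the centre $\bp^\alpha$ of the
facet $\alpha$ we have $J=\{\alpha\}$, so $g_\alpha(\bp^\alpha)=2-1/n$, while
$\|\bp^\alpha\|=1$. Lemma~\ref{le:test} with $\bmm=\mathbf{0}$ gives
$\lambda\geqslant2-1/n$.
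\end{proof}

Thus $1/2$ is the best bound valid for all rectangles in all dimensions. The
theorem also yields genuine patches when the data leave some room. Suppose that a
quasi-copula $Q$ has all its slopes in $[\rho,1-\rho]$ on a cube $R$, where
$\rho=(n-1)/(4n-2)$. Then $2Q-\sigma$ is $(2-1/n)^{-1}$-Lipschitz on $R$. Since
$T$ is linear, replacing $Q$ inside $R$ by the optimal patch gives a quasi-copula
again. On an arbitrary rectangle the same holds with $\rho=1/4$ and the weights
of Proposition~\ref{pr:rect}.

\section{Extending from a closed set}\label{sec:ext}

We now determine the sets that have an exact affine rule. The \emph{median} of
three points is the point each of whose coordinates is the middle one of their
three coordinates. A set is \emph{median closed} if it contains the median of any
three of its points. It is a \emph{sublattice} if it is closed under the
coordinatewise minimum $\wedge$ and maximum $\vee$. Every product set is a
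sublattice, and every sublattice is median closed.

The first lemma is a form of the known description of such sets by their
two-dimensional projections \cite{BaPi,Topk}. Call a set $U$ as in \eqref{eq:T}
\emph{elementary} if it is defined by one wall, or by two walls that differ in
coordinate or in sign. Call it \emph{ordered} if it is defined by one wall, or by
two walls of opposite signs.

\begin{lemma}\label{le:separate}
Let $S\subseteq R$ be nonempty, closed and median closed. Then every
$\bx\in R\setminus S$ lies in an elementary set disjoint from $S$. If $S$ is a
sublattice, this set can be chosen ordered.
\end{lemma}

\begin{proof}
The $2n$ half-spaces $\{y_i\geqslant x_i\}$ and $\{y_i\leqslant x_i\}$ have no
common point in $S$. Take a minimal subfamily with this property. If it had three
distinct members $H_1,H_2,H_3$, we could choose for each $l$ a point of $S$ lying
in all members other than $H_l$. Every member would contain two of these three
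points, and hence their median, which is impossible. So the subfamily has at most
two members.

If $S$ is a sublattice, some set $\{y_i\geqslant x_i,\ y_j\leqslant x_j\}$ misses
$S$, where $i=j$ is allowed. Otherwise each of these sets would contain a point
$\by^{ij}\in S$, and $\bx=\bigvee_i\bigwedge_j\by^{ij}$ would belong to $S$.

In either case, by compactness we may enlarge the chosen half-spaces slightly to
open ones whose intersection still misses $S$. Discard any that contains $R$. At
least one remains, and those that remain are given by walls.
\end{proof}

For an elementary set $U$ let $T_U$ be the operator \eqref{eq:T}, with weight $1$
in the case of one wall, and with the inverse distance weights
$w_1=d_2/(d_1+d_2)$ and $w_2=d_1/(d_1+d_2)$ in the case of two.

\begin{lemma}\label{le:elementary}
Let $U$ be elementary.
\begin{enumerate}[(a)]
\item $T_U$ maps $\cB(R)$ into itself and preserves continuity.
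\item If $U$ is ordered, then $T_U$ maps $\cL(R)$ into itself.
\item If $\bp\in R\setminus U$ and $\Psi(\bx)=\|\bx-\bp\|^{1/2}$, then
$T_U\Psi<\Psi$ on $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
For one wall, $T_U$ is composition with the truncation of one coordinate, and
\emph{(a)} and \emph{(b)} are clear. In proving these two parts we assume that
there are two walls.

\emph{(a)} We have $w_1d_1+w_2d_2\leqslant2\min\{d_1,d_2\}$, as required of
weights. If neither distance varies along the line, then $\Lambda=1$. If only
$d_1$ varies, then $|w_1'|=|w_2'|=d_2/(d_1+d_2)^2$ and $\Lambda=w_2+w_1=1$;
similarly for $d_2$. If both vary, their sum is constant, so
$|w_1'|=|w_2'|=1/(d_1+d_2)$ and again $\Lambda=1$. Now apply
Lemma~\ref{le:average}. Continuity is preserved because $T_U$ is a contraction in
the uniform norm and the Lipschitz functions are dense in $C(R)$.

\emph{(b)} Let $d_1$ have the positive sign. Then
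$\bx^1\leqslant\bx\leqslant\bx^2$ on $U$, and $w_2$ is increasing in each
variable. For $F\in\cL(R)$, differentiating in the positive sense gives
\[
  (T_UF)'=w_1\bigl(F(\bx^1)\bigr)'+w_2\bigl(F(\bx^2)\bigr)'
  +w_2'\bigl(F(\bx^2)-F(\bx^1)\bigr)\geqslant0.
\]
The Lipschitz bound follows from \emph{(a)}, since $\cL(R)\subseteq\cB(R)$.

\emph{(c)} Put $h(\bx)=\|\bx-\bp\|$. The function $T_Uh$ is 1-Lipschitz and
vanishes at $\bp$, so $T_Uh\leqslant h$. Let $\bx\in U$. Some wall has
$d_\alpha(\bp)\leqslant0$, and for it $h(\bx^\alpha)<h(\bx)$. This settles the
claim if $h(\bx^\alpha)$ is the same for all walls. Otherwise strict concavity
gives $T_U\Psi(\bx)<(T_Uh(\bx))^{1/2}\leqslant\Psi(\bx)$.
\end{proof}

The operator $T_U$ repairs a violated constraint on two variables by changing one
of them at random, and on average it does not move away from any point of
$R\setminus U$. This is the mechanism of Papadimitriou's random walk for
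2-satisfiability \cite{Papa}. We replace the iteration by a compactness argument.

\begin{theorem}\label{th:median}
Let $S$ be a nonempty closed subset of a rectangle $R$.
\begin{enumerate}[(a)]
\item There is an exact affine rule on $S$ if and only if $S$ is median closed.
\item There is an exact rule of the form $E(F)(\bx)=\int_SF\,d\mu_\bx$, with
probability measures $\mu_\bx$ on $S$, if and only if $S$ is a sublattice.
\item If $S$ contains all vertices of $R$, there is an exact affine rule on $S$
if and only if $S$ is a product of closed subsets of the sides of $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a)} Let $S$ be median closed. Let $\mathcal{K}$ be the set of families
$\mu=(\mu_\bx)_{\bx\in R}$ of probability measures on $R$ such that $\mu_\bx$ is
the point mass at $\bx$ for $\bx\in S$, and $\bx\mapsto\int g\,d\mu_\bx$ belongs
to $\cB(R)$ for each $g\in\cB(R)$. The second condition says that $\mu$ is
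1-Lipschitz for the Kantorovich metric, in which the probability measures on $R$
form a compact space. So $\mathcal{K}$ is compact by the Arzel\`a--Ascoli
theorem. It is nonempty, as it contains the family of point masses. Fix
$\bp\in S$, define $\Psi$ as in Lemma~\ref{le:elementary}, and choose
$\mu\in\mathcal{K}$ minimizing the continuous functional
\[
  \int_R\int\Psi\,d\mu_\bx\,d\bx.
\]
Let $U$ be an elementary set disjoint from $S$. By
Lemma~\ref{le:elementary}\emph{(a)}, the formula
$\int g\,d\nu_\bx=\int T_Ug\,d\mu_\bx$ defines another member $\nu$ of
$\mathcal{K}$. By minimality, the continuous nonnegative function
$\bx\mapsto\int(\Psi-T_U\Psi)\,d\mu_\bx$ has integral at most zero, so it
vanishes identically. Lemma~\ref{le:elementary}\emph{(c)} now gives
$\mu_\bx(U)=0$ for every $\bx$. These sets $U$ are open in $R$ and cover
$R\setminus S$ by Lemma~\ref{le:separate}, so every $\mu_\bx$ is supported in
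$S$. Integration against $\mu$ is therefore an affine extension map from $\cB(S)$
to $\cB(R)$, which corresponds to an exact rule.

Conversely, suppose that the median of $\bp^1,\bp^2,\bp^3\in S$ is not in $S$.
Translate it to the origin. For $j=1,2,3$ let $u_j(\bx)$ be the sum over $i$ of
the lengths of $[0,x_i]\cap[0,p^j_i]$, where $[0,t]$ means the segment between
$0$ and $t$ whatever the sign of $t$. Put $u_0=\|\bx\|-u_1-u_2-u_3$. For each $i$
the three segments $[0,p^j_i]$ meet pairwise only at $0$. Hence $u_0\geqslant0$,
and when one coordinate moves at unit speed, exactly one of $u_0,\ldots,u_3$
changes at a time, at unit speed.

Let $4\delta>0$ be the distance from the origin to $S$, and put
$v_j=(1-u_j/\delta)^+$ for $j=0,\ldots,3$. Then $v_0v_1v_2v_3=0$ on $S$. For
$\{j,k,l\}=\{1,2,3\}$ define
\begin{align*}
  \psi_j&=v_j(1-v_k)(1-v_l)+2v_kv_l-\tfrac12(v_k+v_l),\\
  g_j&=u_j-\tfrac12(u_k+u_l)+\tfrac{\delta}{3}\,v_0\psi_j.
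\end{align*}
We have $\psi_1+\psi_2+\psi_3=3v_1v_2v_3$, so $g_1+g_2+g_3=0$ on $S$. On
$[0,1]^3$ the multilinear polynomial $\psi_j$ satisfies
\[
  |\psi_j|\leqslant1,\qquad
  0\leqslant\frac{\partial\psi_j}{\partial v_j}\leqslant1,\qquad
  \Bigl|\frac{\partial\psi_j}{\partial v_k}\Bigr|,\
  \Bigl|\frac{\partial\psi_j}{\partial v_l}\Bigr|\leqslant\frac32,
\]
as one checks at the vertices. Thus the slopes of $g_j$ lie in $[2/3,1]$ with
respect to $u_j$, in $[-1,0]$ with respect to $u_k$ and $u_l$, and in
$[-1/3,1/3]$ with respect to $u_0$. So $g_j\in\cB(R)$. At $\bp^j$ we have
$u_j=\|\bp^j\|\geqslant4\delta$ and $u_0=u_k=u_l=0$, whence
$g_j(\bp^j)=\|\bp^j\|+\delta/3$. Lemma~\ref{le:test} with $\bmm=\mathbf{0}$ gives
$\lambda>1$, so no affine rule is exact.

\emph{(b)} If $S$ is a sublattice, repeat the first part of the proof, adding to
the definition of $\mathcal{K}$ the closed condition that integration against
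$\mu$ maps $\cL(R)$ into itself. By Lemma~\ref{le:separate} only ordered sets $U$
are needed, and they preserve this condition by
Lemma~\ref{le:elementary}\emph{(b)}.

Conversely, let such a rule be given, take $\bp,\bq\in S$, and put
$\bmm=\bp\wedge\bq$. For each $i$ the admissible function $(y_i-m_i)^+$ vanishes
at $\bp$ or at $\bq$. Its extension is increasing, so its integral against
$\mu_\bmm$ is zero. Hence $\mu_\bmm$ is concentrated on $\{\by\leqslant\bmm\}$.
On the other hand, the extension of $\sigma$ is 1-Lipschitz, so
\[
  \int\sigma\,d\mu_\bmm\geqslant\sigma(\bp)-\|\bp-\bmm\|=\sigma(\bmm).
\]
Therefore $\mu_\bmm$ is the point mass at $\bmm$, and $\bmm\in S$. The argument
for $\bp\vee\bq$ is symmetric.

\emph{(c)} By a suitable choice of a vertex of $R$, the median of $\bp$, $\bq$
and that vertex takes each of its coordinates from whichever of $\bp$ and $\bq$
we wish. So a median closed set containing the vertices is the product of its
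projections. Products are median closed, and \emph{(a)} applies.
\end{proof}

For $R=\II^n$, the products in \emph{(c)} are precisely the closed domains of
sub-quasi-copulas studied in \cite{KKMO}. The boundary of a rectangle is never
median closed, since the centre of $R$ is the median of the centres of any three
facets. So no rectangle has an exact affine patch for all data satisfying
Conditions \textbf{PB}.

Theorems~\ref{th:patch} and~\ref{th:median} concern all admissible data. Their
positive parts apply in particular to quasi-copulas, and by Lemma~\ref{le:local}
so do the lower bound in Theorem~\ref{th:patch}\emph{(b)} and the necessity in
Theorem~\ref{th:median}\emph{(a)} on small interior rectangles. On large
rectangles the boundary conditions of a quasi-copula can change the answer, as
Example~\ref{ex:three} shows for $\II^3$. We do not classify the sets that have
an exact rule for quasi-copula data alone, and we do not know the least overshoot
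on rectangles with unequal sides.

\begin{thebibliography}{99}

\bibitem{AlMe} R.~J. Aliaga and R.~Medina, \emph{Lipschitz extension and
Lipschitz-free spaces over nets in normed spaces}, arXiv:2601.03131.

\bibitem{AmPu} L.~Ambrosio and D.~Puglisi, \emph{Linear extension operators
between spaces of Lipschitz maps and optimal transport}, arXiv:1609.01450.

\bibitem{BaPi} K.~A. Baker and A.~F. Pixley, \emph{Polynomial interpolation and
the Chinese remainder theorem for algebraic systems}, Math. Z. \textbf{143}
(1975), 165--174.

\bibitem{Band} H.-J. Bandelt, \emph{Retracts of hypercubes}, J. Graph Theory
\textbf{8} (1984), 501--510.

\bibitem{Bass} G.~Basso, \emph{Absolute Lipschitz extendability and linear
projection constants}, arXiv:2104.14238.

\bibitem{DDM} W.~Dahmen, R.~A. DeVore, and C.~A. Micchelli, \emph{On monotone
extensions of boundary data}, Numer. Math. \textbf{60}, doi:10.1007/BF01385732.

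\bibitem{GKZ} N.~A. Gladkov, A.~V. Kolesnikov, and A.~P. Zimin, \emph{The
multistochastic Monge--Kantorovich problem}, arXiv:2008.07926.

\bibitem{KKMO} D.~Kokol Bukov\v{s}ek, T.~Ko\v{s}ir, B.~Moj\v{s}kerc, and
M.~Omladi\v{c}, \emph{Extending multivariate sub-quasi-copulas},
arXiv:2309.15824.

\bibitem{KKOS} D.~Kokol Bukov\v{s}ek, T.~Ko\v{s}ir, M.~Omladi\v{c}, and
N.~Stopar, \emph{Extending sub-quasi-copulas}, J. Math. Anal. Appl. \textbf{500}
(2021).

\bibitem{LaPe} G.~Lancien and E.~Perneck\'a, \emph{Approximation properties and
Schauder decompositions in Lipschitz-free spaces}, arXiv:1207.1583.

\bibitem{LeNa} J.~R. Lee and A.~Naor, \emph{Extending Lipschitz functions via
random metric partitions}, Invent. Math. \textbf{160} (2005), 59--95.

\bibitem{LuPa} T.~Lux and A.~Papapantoleon, \emph{Improved Fr\'echet--Hoeffding
bounds on $d$-copulas and applications in model-free finance}, Ann. Appl. Probab.
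\textbf{27} (2017), 3633--3671.

\bibitem{McSh} E.~J. McShane, \emph{Extension of range of functions}, Bull. Amer.
Math. Soc. \textbf{40} (1934), 837--842.

\bibitem{Nels} R.~B. Nelsen, \emph{An Introduction to Copulas}, 2nd ed.,
Springer, New York, 2006.

\bibitem{Papa} C.~H. Papadimitriou, \emph{On selecting a satisfying truth
assignment}, Proc. 32nd IEEE Symposium on Foundations of Computer Science, 1991,
163--169.

\bibitem{QuSe} J.~J. Quesada Molina and C.~Sempi, \emph{Discrete quasi-copulas},
Insurance Math. Econom. \textbf{37} (2005), 27--41.

\bibitem{Shep} D.~Shepard, \emph{A two-dimensional interpolation function for
irregularly-spaced data}, Proc. 23rd ACM National Conference, 1968, 517--524.

\bibitem{Topk} D.~M. Topkis, \emph{The structure of sublattices of the product of
$n$ lattices}, Pacific J. Math. \textbf{65} (1976), 525--532.

\end{thebibliography}

\end{document}
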